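\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Async}{\mathcal{L}_{\mathrm{Async}}}
\newcommand{\Sync}{\mathcal{L}_{\mathrm{Sync}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\kl}{\mathrm{kl}}

\title{One Synchronous Bit Realizes Every Allocation:\\
The Reach of Local Indices in Bandit Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit index is \emph{local} if it is computed from one arm's rewards alone. Gore and Kalyanakrishnan showed that \emph{asynchronous} local indices, which stay frozen between pulls, tie an algorithm's run on an instance to its run on a sub-instance. \emph{Synchronous} local indices, redrawn in every round as in Thompson Sampling, escape their argument. We ask how much of the constraint survives: which limiting proportions of pulls can local indices produce? For asynchronous indices, positive limiting proportions must be proportional to weights attached to the individual arms. For synchronous indices, no constraint survives. One fair bit per arm per round suffices to realize every pointwise limit of continuous allocation rules, although no arm knows the time, the number of arms, or anything about the other arms. On Bernoulli bandits these are exactly the rules that an unrestricted algorithm can realize. In particular, a one-bit local sampling rule attains the optimal asymptotic sample complexity of best-arm identification. Every asynchronous local sampling rule that is not tuned to the confidence level loses a factor $\Omega(K)$ on some $K$-armed instance.
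\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit \citep{thompson,robbins}, a learner repeatedly picks an arm and observes a random reward. If the aim is to collect reward, nearly all pulls should go to the best arm. Other aims, such as identifying the best arm or designing a clinical trial, call for dividing the pulls in proportions that depend on all the unknown distributions at once. Known algorithms reach such proportions by combining the data of different arms. We ask whether this is necessary, using the model of local indices of \citet{gore}.

\paragraph{The Bandit Instance.}
Let $\F$ be the set of distributions on $[0,1]$. Give it the Wasserstein distance $d$, the $L^1$ distance between distribution functions, under which it is compact. An instance $\nu=(\nu_a)_{a\in L}\in\F^L$ consists of a finite set $L\subset\{1,2,\dots\}$ of $K\ge2$ labels and a reward distribution for each. We identify arms with their labels. We write $\mu_a$ for the mean of $\nu_a$, $N_a(t)$ for the number of pulls of $a$ in the first $t$ rounds, and $N(t)=(N_a(t))_{a\in L}$.

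\paragraph{The Allocation.}
An \emph{allocation rule} $q$ on a class $\D$ of instances assigns to each $\nu\in\D$ a probability vector $q(\nu)$ on its arms. An algorithm \emph{realizes} $q$ if $N(t)/t\to q(\nu)$ almost surely for every $\nu\in\D$. It realizes $q$ \emph{completely} if it satisfies the stronger condition
\begin{equation}
\sum_{t\ge1}\Prob_\nu\big(\|N(t)/t-q(\nu)\|_\infty>\epsilon\big)<\infty
\qquad\text{for all }\nu\in\D\text{ and }\epsilon>0 .
\label{eq:complete}
\end{equation}
A rule is \emph{continuous} if it is defined on all instances and is continuous on each $\F^L$. It is \emph{approximable} on $\D$ if it is the pointwise limit on $\D$ of continuous rules. No relation is imposed between its values on different label sets.

Any rule that is defined and continuous on an open subset of each $\F^L$ is approximable there. To see this, mix it with the uniform rule, giving it weight $\min\{1,m\rho\}$, where $\rho$ is the distance to the complement of the open set, and let $m\to\infty$.

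\paragraph{Best-Arm Identification.}
Let $\mathcal{B}$ be the class of Bernoulli instances with means in $(0,1)$ and a unique best arm $a^*$. An \emph{identification procedure} consists of a sampling algorithm and, for each $\delta\in(0,1)$, a stopping time $\tau_\delta$ and a recommended arm. On every instance in $\mathcal{B}$ it must stop almost surely and err with probability at most $\delta$. Stopping and recommending may use all the data. The sampling algorithm does not depend on $\delta$. With $\kl$ the Bernoulli relative entropy, put
\[
\Gamma(\mu,w):=\min_{b\ne a^*}\ \min_{x}\big[w_{a^*}\kl(\mu_{a^*},x)+w_b\,\kl(\mu_b,x)\big],
\qquad
T^*(\mu)^{-1}:=\max_w\Gamma(\mu,w),
\]
where $w$ ranges over probability vectors. We use three results of \citet[Theorems 1 and 10, Lemma 3 and Proposition 6]{gk}.
\begin{itemize}
\item[(G1)] Every procedure has $\liminf_{\delta\to0}\E[\tau_\delta]/\log(1/\delta)\ge T^*(\mu)$.
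\item[(G2)] The maximizer $w^*(\mu)$ has positive entries and is continuous on $\mathcal{B}$.
\item[(G3)] Let $\hat\mu(t)$ be the vector of empirical means. Chernoff's rule stops when $t\,\Gamma(\hat\mu(t),N(t)/t)$ exceeds $\log(2t(K-1)/\delta)$, and recommends the empirically best arm. Under any sampling algorithm, it stops and errs with probability at most $\delta$.
\end{itemize}

\subsection{Algorithm Classes}

We use the classes of \citet{gore}. In each round every arm reports a real index. An aggregator finds the set $\Omega$ of labels with the largest index and pulls $g_{\mathrm{tie}}(\Omega)$, where $g_{\mathrm{tie}}$ is a fixed map with $g_{\mathrm{tie}}(\Omega)\in\Omega$.

\begin{definition}[Local Index Algorithms]
An index algorithm is \emph{local} if the index of an arm is a fixed measurable function of its label, the sequence of its own rewards, and a string of independent fair bits. It belongs to $\Async$ if an arm redraws its bits only after being pulled. It belongs to $\Sync$ if every arm redraws its bits in every round. A \emph{one-bit} algorithm is a member of $\Sync$ whose strings have length one.
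\end{definition}

The same function serves all instances, so it does not know $K$. An arm does not remember its earlier bits and cannot count the rounds in which it was idle.

\subsection{Our Results}

\paragraph{Asynchronous algorithms can only allocate in proportion to per-arm weights.}
If an algorithm in $\Async$ realizes a rule with positive entries, then $q_a(\nu)\propto h(a,\nu_a)$ for some function $h$. Every positive continuous $h$ is attainable (Theorem~\ref{thm:luce}).

\paragraph{One-bit synchronous algorithms realize every approximable rule.}
This is our main result (Theorem~\ref{thm:main}). It follows that on Bernoulli bandits, any limiting allocation of any algorithm is also the limiting allocation of a one-bit algorithm (Corollary~\ref{cor:equiv}).

\paragraph{One bit separates the order of uniform sampling from optimal identification.}
A one-bit sampling algorithm attains the bound (G1) on every instance in $\mathcal{B}$ (Corollary~\ref{cor:bai}). Every sampling algorithm in $\Async$, however many bits it uses, misses the bound by a factor of order $K$ on some instance (Theorem~\ref{thm:lower}). Round-robin sampling misses it by at most a factor $K$.

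\paragraph{A Unified View.}
No component of a local algorithm holds the data of two arms. The only shared memory is the relative position of the arms in their own reward sequences. Frozen indices align all these positions to one descending level, which leaves nothing to be stored. A fresh bit lets the arms move in step at any offset. The offsets can then accumulate an arbitrary function of all the arms' data.

\section{Related Work}

The closest work is that of \citet{gore}. Their embedding lemma shows that an asynchronous run on three arms contains the run on the two worse arms, and they deduce that polylogarithmic regret is impossible in $\Async$. They also show that Thompson Sampling keeps logarithmic regret with $\omega(n)$ bits after $n$ pulls, and they point out that their embedding already fails with one bit. Their positive result for $\Sync$ concerns regret, for which the limiting allocation is a point mass on the best arm. We determine which other allocations are possible.

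In response-adaptive trials, simple urn designs such as drop-the-loser \citep{ivanova} allocate in proportion to $1/(1-\mu_a)$. This is a rule of the form studied by \citet{luce}. Designs that reach general targets evaluate the target at the joint estimate of all the parameters \citep{huzhang,seu,yagouti}.

In best-arm identification, Track-and-Stop \citep{gk} likewise computes $w^*$ from all the empirical means. \citet{russo} noted that Thompson Sampling explores too little for this task and introduced top-two sampling, which picks a challenger in light of the current leader. Variants that reach the exact optimum also compare the statistics of different arms \citep{you,bandyopadhyay}. The index of lil'UCB \citep{lil} is local and frozen, and is order-optimal with high probability. However, it is tuned to $\delta$, much as an index for regret can be tuned to the horizon. We know of no earlier local sampling rule that attains (G1).

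Our proofs borrow several devices. Running minima of indices are classical in the theory of Gittins indices \citep{mandelbaum,weber}. Schedules with prime periods are used for neighbour discovery in sensor networks \citep{dutta}, and our slots resemble the waiting rooms of mutual-exclusion protocols \citep{szymanski}. Multiplayer bandit algorithms coordinate by sending messages through collisions \citep{boursier}. That is not possible here, because an arm observes nothing that another arm does.

\section{Asynchronous Local Algorithms}

Fix an algorithm in $\Async$. Following \citet{gore}, we draw each arm's rewards and bits in advance, on independent tapes. The index $M_a(n)$ of arm $a$ after $n$ pulls is then a function of its label and its own tapes, whatever the rest of the instance may be.

\subsection{Realizable Allocations}

Put $Z_a(n):=\min_{0\le r<n}M_a(r)$, with $Z_a(0)=+\infty$. The \emph{level} $y(t)$ is the smallest winning index in rounds $1,\dots,t$.

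\begin{lemma}[Levels]
\label{lem:levels}
\leavevmode
\begin{itemize}
\item[(a)] For every arm $a$ and $t\ge1$, we have $Z_a(N_a(t)+1)\le y(t)\le Z_a(N_a(t))$. If round $t$ is the $n$-th pull of $a$, then $y(t)=Z_a(n)$.
\item[(b)] On an interval of rounds where $y$ is constant, the pulls of each arm are consecutive.
\end{itemize}
\end{lemma}

\begin{proof}
Each of $M_a(0),\dots,M_a(N_a(t)-1)$ has been a winning index, so $y(t)\le Z_a(N_a(t))$. The winning index in a round $s\le t$ is at least $M_a(N_a(s-1))$, so $y(t)\ge Z_a(N_a(t-1)+1)$. These two bounds give (a).

For (b), take a maximal interval on which $y=z$. The winning index of its first round is $z$. Consider any round of the interval with winning index $z$, tied set $\Omega$ and winner $a$. While the index of $a$ stays at least $z$, either $a$ is the only maximizer or the tied set is again $\Omega$, so $a$ is pulled again. Once its index is below $z$, it is not pulled again in the interval. The next round, if it lies in the interval, again has winning index $z$, and the argument repeats.
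\end{proof}

\begin{theorem}
\label{thm:luce}
Let $\mathcal{G}\subseteq\F$ be non-empty, and let $q$ be a rule with positive entries on all instances whose distributions lie in $\mathcal{G}$. If an algorithm in $\Async$ realizes $q$, there is a positive function $h$ such that
\begin{equation}
q_a(\nu)=\frac{h(a,\nu_a)}{\sum_{b\in L}h(b,\nu_b)} .
\label{eq:luce}
\end{equation}
Conversely, if each $h(a,\cdot)$ is positive and continuous on $\F$, some algorithm in $\Async$ realizes \eqref{eq:luce}.
\end{theorem}

\begin{proof}
Almost surely every arm is pulled infinitely often. By Lemma~\ref{lem:levels}(b) the level drops infinitely often, and by (a) its limit equals $\inf_nZ_a(n)$ for every $a$. Let $C_a(z):=|\{n\ge1:Z_a(n)\ge z\}|$. For $z$ slightly above the limit, let $t(z)$ be the last round with $y(t)\ge z$. By (a), $N_a(t(z))=C_a(z)$ for every $a$. Since $t(z)\to\infty$ as $z$ decreases to the limit,
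\[
\frac{q_a(\nu)}{q_b(\nu)}=\lim_{z\downarrow\inf_nZ_a(n)}\frac{C_a(z)}{C_b(z)}\qquad\text{almost surely.}
\]
The right-hand side involves only the tapes of $a$ and $b$. Hence the ratio is a function $\rho(\alpha,\beta)$ of $\alpha=(a,\nu_a)$ and $\beta=(b,\nu_b)$ alone.

Three-armed instances show that $\rho(\alpha,\beta)\rho(\beta,\beta')=\rho(\alpha,\beta')$ whenever the three labels are distinct. Fix $P\in\mathcal{G}$, write $o_i=(i,P)$, and define $h(\alpha):=\rho(\alpha,o_i)\rho(o_i,o_1)$ for any $i\notin\{1,a\}$. The product identity shows that the choice of $i$ is immaterial and that $\rho(\alpha,\beta)=h(\alpha)/h(\beta)$. This is \eqref{eq:luce}.

For the converse, take $M_a(0)=0$ and $M_a(n)=-n/h(a,\hat\nu_{a,n})$, where $\hat\nu_{a,n}$ is the empirical distribution of the first $n$ rewards of $a$. Almost surely $Z_a(n)\sim-n/h(a,\nu_a)$. Some arm is pulled infinitely often, so $y(t)\to-\infty$. Lemma~\ref{lem:levels}(a) then gives $N_a(t)\sim-y(t)\,h(a,\nu_a)$ for every $a$.
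\end{proof}

\subsection{The Cost in Best-Arm Identification}

The next result does not assume that the proportions converge. The idea is that any two arms of a large pool might be the top two, so they must be sampled at comparable speeds. The pool then contains $K$ arms whose speeds agree within a factor of two. If the gaps in the pool are geometric, most of these arms are sampled far more than they need to be.

\begin{theorem}
\label{thm:lower}
Fix $K\ge2$. Suppose an identification procedure samples with an algorithm in $\Async$ and satisfies
\[
\limsup_{\delta\to0}\frac{\E_\nu[\tau_\delta]}{\log(1/\delta)}\le R\,T^*(\mu)
\]
on every $K$-armed instance in $\mathcal{B}$. Then $R\ge K/4000$.
\end{theorem}

\begin{proof}
Put $D:=\lceil5000R\rceil$, $B:=4D^3$, $H:=\lceil2\log_2B\rceil$ and $J:=K(H+1)$. The pool consists of Bernoulli arms $j=1,\dots,J$ with means $\mu_j=\frac12-2^{-j-2}$. We use only the finitely many instances formed from $K$ of these arms, so the $o(1)$ terms below are uniform.

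\textbf{1. The top two arms are sampled early.}
Take such an instance, with best arm $k$ and second-best arm $j$, and put $u:=2^{-j-2}$. The gaps $\Delta_b=\mu_k-\mu_b$ satisfy $\Delta_b\ge2^{j-b}u/2$ for $b\le j$. Pinsker's inequality gives $\Gamma(\mu,w)\ge\min_{b\ne k}\Delta_b^2\min\{w_k,w_b\}$. Choosing $w_b\propto\Delta_b^{-2}$ and $w_k=w_j$, we get
\[
T^*(\mu)\le\Delta_j^{-2}+\sum_{b\ne k}\Delta_b^{-2}\le\frac{28}{3u^2}.
\]
For an integer $n$, let $\delta=\exp(-25u^2n)$. Then $\E[\tau_\delta]\le240Rn$ for large $n$.

Let $a\in\{j,k\}$. If $a=j$, change its mean to $\frac12$; if $a=k$, change its mean to $\frac12-2u$. In both cases $j$ becomes the unique best arm. Since $\kl(p,x)\le(p-x)^2/(x(1-x))$, the log-likelihood ratio $S_r$ of the first $r$ rewards of $a$ is a random walk with drift at most $22u^2$ under $\nu$. The event that $N_a(\tau_\delta)\le n$ and $k$ is recommended has probability at most $\delta$ in the changed instance. A change of measure therefore gives
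\[
\Prob\big(N_a(\tau_\delta)\le n\big)\le\delta+\delta\exp(24u^2n)+\Prob\Big(\max_{r\le n}S_r>24u^2n\Big)=o(1),
\]
where the last term vanishes by the strong law. Let $\sigma(n)$ be the first round by which both $j$ and $k$ have $n$ pulls, or $\infty$ if there is none. We have shown that $\sigma(n)\le\tau_\delta$ with probability $1-o(1)$. By Markov's inequality, uniformly in $x>0$,
\begin{equation}
\Prob\big(\sigma(n)>x\big)\le\frac{240Rn}{x}+o(1)\qquad(n\to\infty).
\label{eq:sigma}
\end{equation}

\textbf{2. Speeds are comparable.}
Any distinct $a,b\in\{K-1,\dots,J\}$ are the top two arms of the instance that they form with arms $1,\dots,K-2$. By \eqref{eq:sigma}, for large $n$ the three inequalities
\[
\sigma(n)\le Dn,\qquad\sigma(2Dn)\le2D^2n,\qquad\sigma(4D^2n)\le Bn
\]
hold together with probability at least $17/20$. On this event both arms are pulled in $(Dn,2D^2n]$, and both are pulled in $(2D^2n,Bn]$. By Lemma~\ref{lem:levels}(b), the level is not constant on $(Dn,Bn]$. By part (a) of that lemma,
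\[
Z_a(Bn)\le y(Bn)<y(Dn)\le Z_b(n).
\]
Let $z_a(n)$ be the least median of $Z_a(n)$; it is non-increasing in $n$. If $z_a(Bn)\ge z_b(n)$, independence would give $Z_a(Bn)\ge Z_b(n)$ with probability at least $1/4$. Hence, for all large $n$,
\begin{equation}
z_a(Bn)<z_b(n).
\label{eq:medians}
\end{equation}

\textbf{3. Some $K$ arms move together.}
Fix a large $n$ and put $\zeta:=z_J(Bn)$. By \eqref{eq:medians}, each $a\in\{K-1,\dots,J-1\}$ has $z_a(n)>\zeta>z_a(B^2n)$. So for each of these more than $KH$ arms, there is $n'\in\{n,2n,\dots,2^{H-1}n\}$ with $z_a(n')\ge\zeta>z_a(2n')$. Choose $K$ arms that share the same $n'$, and let $j$ be the second best among them.

With probability at least $1/2$ we have $Z_j(2n')<\zeta$. Independently, with probability at least $1/2$, at least $(K-1)/2$ of the other chosen arms have $Z_a(n')\ge\zeta$. When both events occur, Lemma~\ref{lem:levels}(a) shows that each of those arms receives $n'$ pulls before $j$ receives $2n'$, so $\sigma(2n')>Kn'/2$. Now \eqref{eq:sigma} gives $1/4\le960R/K+o(1)$, and we let $n\to\infty$.
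\end{proof}

\section{Synchronous Local Index Algorithms}

\begin{theorem}[One Bit Realizes Every Approximable Rule]
\label{thm:main}
Let $q$ be approximable on a class $\D$ of instances. There is a one-bit algorithm that realizes $q$ completely on $\D$, under every tie-breaking rule.
\end{theorem}

The idea is as follows. Each arm divides its pulls into \emph{slots}, and the bit makes the arms advance together, one slot at a time. A special slot, the \emph{probe}, is held up until all the other arms yield simultaneously. Depending on its own data, an arm yields either always or once in a prime number of slots. The wait at a probe is therefore a product with one factor per arm. Such products span all functions of the arms' data, so we can make arm $a$ fall behind in proportion to $-\log q_a$, up to a term common to all arms. Finally, the slots grow at just the rate that turns this lag into a factor $q_a$ in the pull count.

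\subsection{The Construction}

\paragraph{Types and queries.}
Let $q^{(m)}$, $m\ge2$, be continuous rules that converge to $q$ on $\D$. After mixing $q^{(m)}$ with the uniform rule with weight $1/m$, we may assume that its entries are positive. Write $[m]=\{1,\dots,m\}$. By compactness there is $\eta_m>0$ such that, for all label sets $L\subseteq[m]$ and all $a\in L$,
\begin{equation}
\big|\log q^{(m)}_a(\nu)-\log q^{(m)}_a(\nu')\big|\le1/m
\qquad\text{whenever }\max_{b\in L}d(\nu_b,\nu'_b)\le2\eta_m .
\label{eq:modulus}
\end{equation}
Let $\Theta_m$ be a finite $\eta_m$-net of $\F$, whose elements we call \emph{types}. Let $p_b$ be the $b$-th prime. A \emph{query} is a tuple $x=(x_1,\dots,x_m)$ of subsets of $\Theta_m$. For $L\subseteq[m]$ and $\theta\in\Theta_m^L$, put
\[
\Pi_x(\theta):=\prod_{b\in L:\ \theta_b\in x_b}p_b .
\]

\begin{lemma}[Products Span]
\label{lem:span}
For each $m$ there are numbers $c_{a,x}>0$, indexed by $a\in[m]$ and queries $x$, and a function $\Lambda_m$ such that
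\[
\sum_xc_{a,x}\,\Pi_x(\theta)=\Lambda_m(\theta)-\log q^{(m)}_a(\theta)
\]
for every label set $L\subseteq[m]$, every $\theta\in\Theta_m^L$ and every $a\in L$.
\end{lemma}

\begin{proof}
Regard $\theta$ as a point of $(\Theta_m\cup\{\bot\})^m$, with $\bot$ marking the absent labels. Consider the functions $\theta_b\mapsto p_b^{\ind\{\theta_b\in x_b\}}$ on $\Theta_m\cup\{\bot\}$. Taking $x_b=\emptyset$ gives the constant $1$, and taking $x_b=\{P\}$ gives $1+(p_b-1)\ind\{\theta_b=P\}$. So these functions span all functions of one coordinate, and their products $\Pi_x$ span all functions of $\theta$. Extend $-\log q^{(m)}_a$ by zero where it is undefined, and write it as $\sum_xc'_{a,x}\Pi_x$. Take $M>\max_{a,x}|c'_{a,x}|$, and set $c_{a,x}:=c'_{a,x}+M$ and $\Lambda_m:=M\sum_x\Pi_x$.
\end{proof}

Choose a non-decreasing sequence of integers $m(i)\ge2$ that tends to infinity. Let it grow so slowly that, for all large $i$ and with $m=m(i)$, each of the following is at most $\log i$: the number of pairs $(a,x)$, the largest $c_{a,x}$, the prime $p_m$, and $1/\eta_m$.

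\paragraph{Slots.}
Each arm divides its own sequence of pulls into \emph{epochs} $i=1,2,\dots$, and each epoch into slots. We say that an arm is \emph{in} the epoch, slot or part to which its next pull belongs. A slot of epoch $i$ has three consecutive parts, and is of one of three kinds. Its kind determines a \emph{gate value} $\gamma$ and a \emph{floor} $\varphi<\gamma$. Table~\ref{tab:slots} specifies the index. No gate value ever equals a floor.

\begin{table}[h]
\centering
\caption{A slot of epoch $i$. Left: the index reported in each part. Right: the three kinds of slot.}
\label{tab:slots}
\medskip
\begin{tabular}{l|c|c|c}
Part & Pulls & Bit $0$ & Bit $1$\\\hline
gate & $1$ & $\gamma$ & $\gamma$\\
lobby & $2^i$ & $\varphi$ & $3$\\
body & at least $3^i$ & $2$ & $3$
\end{tabular}
\qquad\qquad
\begin{tabular}{l|c|c}
Kind & $\gamma$ & $\varphi$\\\hline
yielding & $1$ & $-i-\frac32$\\
blocking & $1$ & $0$\\
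probe & $-i$ & $-i-\frac32$
\end{tabular}
\end{table}

Yielding and blocking slots are called \emph{work slots}. An arm numbers its work slots $k=1,2,\dots$ across all epochs, without counting probes.

\paragraph{The schedule of epoch $i$.}
Let $m=m(i)$. Arm $b$ takes as its type $\theta^i_b$ the point of $\Theta_m$ nearest to the empirical distribution of its first $2^{i-1}$ rewards, with ties resolved in a fixed order. For $i=1$ it takes a fixed type. The epoch begins with one \emph{opening probe}. It continues with one \emph{test} for each pair $(a,x)$, in an order common to all arms. In test $(a,x)$, arm $b$ proceeds as follows.
\begin{enumerate}
\item It goes through $2i^3$ work slots.
\item If $b\in[m]\setminus\{a\}$ and $\theta^i_b\in x_b$, then work slot number $k$ is yielding when $p_b$ divides $k$, and blocking otherwise. In every other case all these work slots are yielding.
\item If $b=a$, it inserts a run of $\big\lceil i\,c_{a,x}\,p_a^{\ind\{\theta^i_a\in x_a\}}\big\rceil$ probes after the first $i^3$ work slots.
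\end{enumerate}
Work slot $k$ thus lies in the same epoch $e(k)$, and in the same test, for every arm.

\paragraph{The lengths of the bodies.}
Put
\[
s_i:=1+2+\dots+i,\qquad n(k):=\exp\Big(\sum_{l=1}^k\frac1{s_{e(l)}}\Big).
\]
In epoch $i$, the body of a probe has $3^i$ pulls, and the body of work slot $k$ has $3^i+\lfloor n(k)\rfloor-\lfloor n(k-1)\rfloor$ pulls. An arm's position in its schedule is determined by its label and its own rewards, so this defines a one-bit algorithm.

\medskip
From now on, fix $\nu\in\D$. All $O(\cdot)$ and $o(\cdot)$ bounds are deterministic, and may depend on $\nu$ and on the construction. Let $W_i$ be the number of work slots in epochs $1,\dots,i$, and let $V_i$ be the largest possible number of probes of an arm in epoch $i$. The choice of $m(i)$ gives
\begin{equation}
W_i=O(i^4\log i),\qquad V_i=O(i\log^3i),\qquad i^2\le\log n(W_i)=O(i^2\log i).
\label{eq:sizes}
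\end{equation}
For the last estimate, note that each test of epoch $i$ adds $2i^3/s_i\in[2i,4i]$ to $\log n$.

\begin{lemma}
\label{lem:growth}
\leavevmode
\begin{itemize}
\item[(a)] At all times, the epochs of any two arms differ by at most $2$.
\item[(b)] An arm in epoch $i$ that has completed $k$ work slots has been pulled $(1+o(1))\,n(k)$ times, as $i\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
An arm in an epoch at most $i$ always reports at least $-i-\frac32$. The opening gate of epoch $i+2$ has value $-i-2$, so it cannot be pulled while such an arm exists. This proves (a). In (b), the number of pulls lies between $n(k)-2$ and $n(k+1)+3^ii^{O(1)}$. Moreover $n(k+1)/n(k)\to1$, and $n(k)\ge n(W_{i-1})\ge\exp((i-1)^2)$.
\end{proof}

By (a), every arm eventually completes every epoch.

\subsection{Moving in Step}

Call a time \emph{quiet} if every arm is at a gate. A \emph{phase} is the stretch between two consecutive quiet times. Call a slot of epoch $j$ \emph{good} if the bits satisfy both of the following conditions.
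\begin{itemize}
\item[(C1)] Among the $2^j$ rounds that follow the pull of its gate, at least $K$ have all bits equal to $0$.
\item[(C2)] For every arm $b$, among the $3^j$ rounds that follow the last pull of the slot's lobby, there are at least $2^{j+2}$ in which $b$ alone has bit $1$.
\end{itemize}
Each window starts at a stopping time, and each bit pattern has probability $2^{-K}$ in every round. By Hoeffding's inequality there is $c=c(K)>0$ such that, for large $j$, a given slot of epoch $j$ fails to be good with probability at most $\exp(-c2^j)$.

\begin{lemma}[Phases]
\label{lem:phases}
Suppose that all slots of all arms in epochs $j\ge j_0$ are good. Then there is a quiet time $t_0$ at which the least epoch of an arm is $j_0$. In every phase after $t_0$, each arm either completes exactly its current slot or is not pulled. The outcome is determined by the positions at the start of the phase:
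\begin{itemize}
\item[(a)] a work slot is always completed;
\item[(b)] a probe of epoch $j$ is completed if and only if no arm is in a blocking slot and every arm is in an epoch at least $j-1$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{1. A body closes the gates.}
Suppose an arm enters the body of a good slot of epoch $j$. We claim that a quiet time is reached before any further gate is pulled. For the next $3^j$ rounds this arm reports at least $2$, so no gate is pulled. Any arm that is in a lobby has at most $2^{j+2}$ lobby pulls left, by Lemma~\ref{lem:growth}(a). It wins whenever it alone has bit $1$, so by (C2) it leaves its lobby within these rounds. From then on, every arm is at a gate or in a body. Bodies beat gates, so all the bodies are finished first. This proves the claim.

Now consider the first time at which all arms are in epochs at least $j_0$. Some arm is then at the opening gate of epoch $j_0$. Applying the claim when it enters the body of that probe gives $t_0$.

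\textbf{2. A lobby admits every eligible arm.}
Take a quiet time at or after $t_0$. Let $\gamma_a$ and $\varphi_a$ belong to the current slot of arm $a$, and put $A:=\{a:\gamma_a>\max_b\varphi_b\}$. Let $u$ be the first later time at which some arm enters a body.

Until $u$, the arm with the largest floor always reports at least that floor, so no arm outside $A$ is pulled. The arm that enters its body at $u$ has gone through a whole lobby, so by (C1) at least $K$ rounds since the quiet time had all bits $0$. In such a round every index is a gate value or a floor. Hence, if some arm of $A$ is still at its gate, the gate of an arm of $A$ is pulled. It follows that at time $u$, exactly the arms of $A$ have passed their gates.

By step 1, the phase ends when these arms have finished their current slots. Finally, Table~\ref{tab:slots} shows that membership in $A$ is described by (a) and (b).
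\end{proof}

\subsection{Computing with Lags}

Assume the hypothesis of Lemma~\ref{lem:phases}. Let $k_a(r)$ be the total number of work slots that arm $a$ has completed by the end of the $r$-th phase after $t_0$. The \emph{lag} of $a$ is
\[
\lambda_a(r):=r-k_a(r),\qquad r\ge0 .
\]
It increases by one in each phase that $a$ starts at a probe, and is otherwise unchanged. Write $\bar p:=\prod_{b\in L}p_b$.

\begin{lemma}[Lags]
\label{lem:lags}
\leavevmode
\begin{itemize}
\item[(a)] Let $j\ge j_0$. Up to and including the phase in which arm $a$ finishes epoch $j$,
\[
-W_{j_0+2}\le\lambda_a(r)\le\bar p\,(V_1+\dots+V_j).
\]
\item[(b)] Let $j_0$ be large enough, and let $j\ge j_0^2$. Write $\theta^j=(\theta^j_b)_{b\in L}$. During epoch $j$ of arm $a$, its lag increases by
\[
j\Big(\Lambda_{m(j)}(\theta^j)-\log q^{(m(j))}_a(\theta^j)\Big)+O(\log j).
\]
This increase is $O(j\log^3j)$.
\end{itemize}
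The implied constants do not depend on $j_0$.
\end{lemma}

\begin{proof}
\textbf{1. No probe waits long.}
We claim that once all arms are in epochs at least $j-1$, a probe of epoch $j$ takes at most $\bar p$ phases. Suppose that it is not completed in $\bar p$ consecutive phases. Then some arm is blocking in each of them, so no probe of any arm is completed. Each arm therefore advances one work slot per phase until it meets a probe, where it stays. By the Chinese remainder theorem, in one of these phases every arm $b$ that is still in a work slot has a slot number divisible by $p_b$. No arm is blocking in that phase, a contradiction.

\textbf{2. Proof of (a).}
The lower bound holds at $r=0$ by Lemma~\ref{lem:growth}(a), and lags never decrease. For the upper bound, let $r_j$ be the least $r$ after which all arms have finished epoch $j$. We show by induction that
\[
r_j\le W_j+\bar p\,(V_1+\dots+V_j),
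\]
starting from $r_{j_0-1}=0$. After $r_{j-1}$ phases every arm has completed at least $W_{j-1}$ work slots. So by the induction hypothesis, its lag then, and at all earlier times, is at most $\bar p\,(V_1+\dots+V_{j-1})$. By step 1, its remaining probes of epoch $j$ add at most $\bar pV_j$. This gives the bound in (a). When the arm finishes epoch $j$ we have $k_a=W_j$, which gives the bound on $r_j$.

\textbf{3. Proof of (b).}
Take $j_0$ large enough that $L\subseteq[m(j_0)]$. While $a$ is in epoch $j$, all arms are in epochs at most $j+2$. By (a), \eqref{eq:sizes} and $j\ge j_0^2$, every arm $b$ then satisfies
\begin{equation}
|k_a(r)-k_b(r)|=|\lambda_a(r)-\lambda_b(r)|=O(j^2\log^3j)<(j-1)^3 .
\label{eq:aligned}
\end{equation}
In particular, when $a$ is at its opening probe, all arms are in epochs at least $j-1$. That probe therefore takes at most $\bar p$ phases.

During the run of probes of $a$ in test $(a,x)$, the count $k_a$ stays at the midpoint of the test. By \eqref{eq:aligned}, every other arm is then in a work slot of the same test, and advances one slot per phase. By the Chinese remainder theorem, the phases in which no arm is blocking recur with period exactly
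\[
Q:=\prod_{b\in L\setminus\{a\}:\ \theta^j_b\in x_b}p_b\ \le\ \bar p .
\]
A run of $X$ probes therefore takes more than $(X-1)Q$ and at most $XQ$ phases. For $X=\lceil j\,c_{a,x}\,p_a^{\ind\{\theta^j_a\in x_a\}}\rceil$, this duration is within $\bar p$ of $j\,c_{a,x}\Pi_x(\theta^j)$. Summing over the at most $\log j$ queries and applying Lemma~\ref{lem:span} gives the formula. Each probe took at most $\bar p$ phases, so the increase is at most $\bar pV_j=O(j\log^3j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $i(t)$ be the least epoch of an arm after $t$ rounds.

\textbf{1. The good event.}
For large $i$, put $j_0:=\lfloor i^{1/4}\rfloor$. Let $E_i$ be the event that, in every epoch $j\ge j_0$, all slots are good and $d(\theta^j_b,\nu_b)\le2\eta_{m(j)}$ for every $b\in L$.

The distance $d$ is at most the uniform distance between distribution functions. For an empirical distribution of $n$ samples, the uniform distance to the true distribution exceeds $\eta$ with probability at most $2\exp(-2n\eta^2)$ \citep{massart}. So the condition on $\theta^j_b$ fails with probability at most $2\exp(-2^j/\log^2j)$. Epoch $j$ has $j^{O(1)}$ slots, and a union bound gives, for large $i$,
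\begin{equation}
\Prob(E_i^c)\le\exp\big(-(3/2)^{\lfloor i^{1/4}\rfloor}\big).
\label{eq:good}
\end{equation}

\textbf{2. The offsets.}
Suppose that $E_i$ holds and $i(t)=i$. Let $r$ be the number of phases completed between $t_0$ and $t$. After phase $r$, all arms are in epochs between $i-1$ and $i+2$.

By Lemma~\ref{lem:lags}(a) and \eqref{eq:sizes}, the lag of an arm when it starts epoch $j_0^2$ is $O(i\log^3i)$ in absolute value. By part (b), epochs $i-1,\dots,i+2$ add $O(i\log^3i)$. We sum the formula of (b) over the epochs in between. The terms $\Lambda_{m(j)}(\theta^j)$ are common to all arms and cancel, so
\begin{equation}
k_a(r)-k_b(r)=\lambda_b(r)-\lambda_a(r)
=\sum_{j=j_0^2}^{i-2}j\,\log\frac{q^{(m(j))}_a(\theta^j)}{q^{(m(j))}_b(\theta^j)}+O(i\log^3i).
\label{eq:offset}
\end{equation}
Choose $b$ with $q_b(\nu)>0$. By \eqref{eq:modulus}, replacing $\theta^j$ with $\nu$ changes the logarithm by at most $2/m(j)$. The resulting deterministic sequence tends to $\log(q_a(\nu)/q_b(\nu))\in[-\infty,\infty)$. The weights $j$ in \eqref{eq:offset} sum to $(1-o(1))s_i$, and $s_i\sim i^2/2$. Hence
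\[
\frac{k_a(r)-k_b(r)}{s_i}\longrightarrow\log\frac{q_a(\nu)}{q_b(\nu)}\qquad(i\to\infty),
\]
uniformly over outcomes in $E_i$ and times with $i(t)=i$.

\textbf{3. From offsets to proportions.}
At time $t$, arm $a$ has completed $k_a(r)$ or $k_a(r)+1$ work slots. By Lemma~\ref{lem:growth}(b), $N_a(t)=(1+o(1))\,n(k_a(r))$, and likewise for $b$. Every work slot $l$ between $k_a(r)$ and $k_b(r)$ has $s_{e(l)}=(1+o(1))s_i$. Therefore
\[
\log\frac{N_a(t)}{N_b(t)}=(1+o(1))\,\frac{k_a(r)-k_b(r)}{s_i}+o(1),
\]
and $N_a(t)/N_b(t)\to q_a(\nu)/q_b(\nu)$ for every $a$, with the same uniformity.

\textbf{Conclusion.}
Given $\epsilon>0$, there is thus a deterministic $i_\epsilon$ such that $\|N(t)/t-q(\nu)\|_\infty\le\epsilon$ whenever $i(t)=i\ge i_\epsilon$ and $E_i$ holds. By Lemma~\ref{lem:growth} and \eqref{eq:sizes}, at most $\exp(O(i^2\log i))$ times $t$ have $i(t)=i$. The sum in \eqref{eq:complete} is the expected number of times at which the error exceeds $\epsilon$, so it is at most
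\[
O_\epsilon(1)+\sum_{i\ge i_\epsilon}\exp\big(O(i^2\log i)\big)\,\Prob(E_i^c).
\]
This is finite by \eqref{eq:good}. No step depended on how ties are broken.
\end{proof}

\begin{remark}[What remains of the embedding]
The rule may be prescribed separately on each label set. So the limiting behaviour of a one-bit algorithm on an instance places no restriction on its behaviour on a sub-instance. For example, the algorithm can concentrate on the second-best arm of every instance with distinct means. It can also split two arms in the ratio $9:1$ when they are alone, and in the ratio $1:9$ once a third arm is added, even though that third arm receives a vanishing share of the pulls.
\end{remark}

\subsection{Consequences}

\begin{corollary}
\label{cor:equiv}
For a rule $q$ on a class $\D$ of Bernoulli instances, the following are equivalent.
\begin{itemize}
\item[(i)] Some algorithm, with access to the entire history and the label set, has $\E_\nu[N(t)/t]\to q(\nu)$ for all $\nu\in\D$.
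\item[(ii)] The rule $q$ is approximable on $\D$.
\item[(iii)] Some one-bit algorithm realizes $q$ completely on $\D$.
\end{itemize}
\end{corollary}

\begin{proof}
Assume (i). Summing over the finitely many histories of length $m$ shows that $\E[N(m)/m]$ is a polynomial in the Bernoulli means, whose values on $[0,1]^L$ are probability vectors. Evaluating it at the means of an arbitrary instance defines a continuous rule. These rules converge to $q$ on $\D$, which is (ii). Theorem~\ref{thm:main} gives (iii) from (ii). Finally, (iii) gives (i) by the Borel--Cantelli lemma and bounded convergence.
\end{proof}

\begin{corollary}
\label{cor:bai}
There is a single one-bit sampling algorithm which, together with Chernoff's rule, is an identification procedure satisfying
\[
\lim_{\delta\to0}\frac{\E_\nu[\tau_\delta]}{\log(1/\delta)}=T^*(\mu)
\]
on every instance in $\mathcal{B}$, whatever its number of arms.
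\end{corollary}

\begin{proof}
By (G2), the rule $\nu\mapsto w^*(\mu)$ is continuous on the open set of instances whose means lie in $(0,1)$ and have a unique maximum. It is therefore approximable. Take the algorithm of Theorem~\ref{thm:main}.

Fix $\nu\in\mathcal{B}$ and $\epsilon\in(0,1)$. By continuity, $(\mu,w^*(\mu))$ has a neighbourhood $U$ on which $\Gamma\ge(1-\epsilon)/T^*(\mu)$. We claim that
\[
C:=\sum_{t\ge1}\Prob\big((\hat\mu(t),N(t)/t)\notin U\big)<\infty .
\]
The proportions are controlled by \eqref{eq:complete}. Since $w^*_a>0$, the same bound lets us restrict to $N_a(t)\ge w^*_at/2$. There, Hoeffding's inequality and a union bound over the values of $N_a(t)$ make any fixed deviation of $\hat\mu_a(t)$ exponentially unlikely in $t$. This proves the claim.

Let $t_\delta$ be the largest $t$ with $(1-\epsilon)t/T^*(\mu)\le\log(2t(K-1)/\delta)$. At any time after $t_\delta$ at which the pair lies in $U$, the rule has stopped. Hence $\E[\tau_\delta]\le t_\delta+1+C$. In particular $\tau_\delta$ is finite, and (G3) gives correctness. As $\delta\to0$ we have $t_\delta\sim T^*(\mu)\log(1/\delta)/(1-\epsilon)$. Letting $\epsilon\to0$ and using (G1) completes the proof.
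\end{proof}

\begin{remark}[Theorem~\ref{thm:lower} is tight]
Round-robin sampling belongs to $\Async$, with index $-N_a$. The function $\Gamma(\mu,\cdot)$ is non-decreasing and homogeneous, and the uniform vector dominates $w^*/K$. The proof above then shows that round-robin sampling achieves $R=K$.
\end{remark}

\section{Limitations and Future Work}

Theorem~\ref{thm:main} is asymptotic, and its algorithm is not practical. By time $t$ it has gone through only $O(\sqrt{\log t})$ epochs. It would be interesting to know how fast a local algorithm can approach $w^*$, and whether more bits allow faster convergence. The construction also uses the labels, as the model permits, to assign primes and tests. We do not know whether an index that ignores labels can completely realize every symmetric approximable rule.

Our algorithm pulls every arm $t^{1-o(1)}$ times. It therefore does not address the question of \citet{gore} about logarithmic regret with one bit. On the asynchronous side, Theorem~\ref{thm:luce} treats only rules with positive entries, and Theorem~\ref{thm:lower} treats only indices that are not tuned to $\delta$.

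\section{Concluding Remarks}

With frozen indices, the ratio between the positive shares of two arms cannot depend on a third arm, and the same rigidity costs a factor of order $K$ in best-arm identification. One fresh bit per arm per round removes the restriction. The arms still learn nothing about one another, and the aggregator still only takes a maximum. Yet on Bernoulli bandits they can together produce every limiting allocation that is available to a learner who sees all the data.

\begin{thebibliography}{99}

\bibitem[Bandyopadhyay et~al.(2024)]{bandyopadhyay}
A.~Bandyopadhyay, S.~Juneja and S.~Agrawal. Optimal top-two method for best arm identification and fluid analysis. In \emph{NeurIPS}, 2024.

\bibitem[Boursier and Perchet(2019)]{boursier}
E.~Boursier and V.~Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In \emph{NeurIPS}, 2019.

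\bibitem[Dutta and Culler(2008)]{dutta}
P.~Dutta and D.~Culler. Practical asynchronous neighbor discovery and rendezvous for mobile sensing applications. In \emph{SenSys}, 2008.

\bibitem[Garivier and Kaufmann(2016)]{gk}
A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016. arXiv:1602.04589.

\bibitem[Gore and Kalyanakrishnan(2026)]{gore}
A.~Gore and S.~Kalyanakrishnan. Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.

\bibitem[Hu and Zhang(2004)]{huzhang}
F.~Hu and L.-X.~Zhang. Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. \emph{Annals of Statistics}, 32, 2004.

\bibitem[Ivanova(2003)]{ivanova}
A.~Ivanova. A play-the-winner-type urn design with reduced variability. \emph{Metrika}, 58, 2003.

\bibitem[Jamieson et~al.(2014)]{lil}
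K.~Jamieson, M.~Malloy, R.~Nowak and S.~Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. In \emph{COLT}, 2014. arXiv:1312.7308.

\bibitem[Luce(1959)]{luce}
R.~D.~Luce. \emph{Individual Choice Behavior}. Wiley, 1959.

\bibitem[Mandelbaum(1986)]{mandelbaum}
A.~Mandelbaum. Discrete multi-armed bandits and multi-parameter processes. \emph{Probability Theory and Related Fields}, 71, 1986.

\bibitem[Massart(1990)]{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.

\bibitem[Robbins(1952)]{robbins}
H.~Robbins. Some aspects of the sequential design of experiments. \emph{Bulletin of the American Mathematical Society}, 58, 1952.

\bibitem[Russo(2016)]{russo}
D.~Russo. Simple Bayesian algorithms for best arm identification. In \emph{COLT}, 2016.

\bibitem[Szyma\'nski(1988)]{szymanski}
B.~K.~Szyma\'nski. A simple solution to Lamport's concurrent programming problem with linear wait. In \emph{International Conference on Supercomputing}, 1988.

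\bibitem[Thompson(1933)]{thompson}
W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.

\bibitem[Weber(1992)]{weber}
R.~Weber. On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability}, 2, 1992.

\bibitem[Yagouti et~al.(2026)]{yagouti}
R.~Yagouti, R.~Degenne and E.~Kaufmann. On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777, 2026.

\bibitem[You et~al.(2023)]{you}
W.~You, C.~Qin, Z.~Wang and S.~Yang. Information-directed selection for top-two algorithms. In \emph{COLT}, 2023.

\bibitem[Zhang et~al.(2006)]{seu}
L.-X.~Zhang, F.~Hu and S.~H.~Cheung. Asymptotic theorems of sequential estimation-adjusted urn models. \emph{Annals of Applied Probability}, 16, 2006.

\end{thebibliography}

\end{document}
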